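# ON OUTER SEMICONTINUITY OF ABSTRACT MONOTONE OPERATORS AND THEIR ENLARGEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Rubinov proved that representable $L$-monotone operators and their enlargements are outer semicontinuous when the coupling $(x,l)\mapsto l(x)$ is separately continuous and jointly upper semicontinuous. We weaken the joint condition to one that is also necessary, except at degenerate pairs. For a general family $L$, this is done for enlargements satisfying a local domination inequality, which is automatic under their hypotheses. For a convex family of concave functions with a vector topology, on a convex metrizable Baire set, it is done for enlargements satisfying a category condition. The latter include the $\varepsilon$-subdifferentials of all finite abstract convex functions. As an application, we characterize the closed convex subsets $Z$ of a Banach space such that every lower semicontinuous convex function with domain $Z$ has a norm $\times$ weak\* closed subdifferential. Such sets may have empty relative interior. We also show that a Banach space is reflexive if and only if all subdifferentials of proper lower semicontinuous convex functions on it are norm $\times$ Mackey closed.

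*2020 Mathematics Subject Classification.* 47H05; 52A01; 49J52; 49J53; 46B10.

*Key words and phrases.* Abstract convexity, abstract monotonicity, enlargements, outer semicontinuity, subdifferentials.

## 1. Introduction

Abstract convexity studies upper envelopes of functions drawn from a family $L$, which takes the place of the dual space [15]. Monotone operators with values in $L$ were considered by Levin [10]. Burachik and Rubinov [6] defined their enlargements, following the classical theory of [5, 7]. For later work on the calculus and the maximality of abstract subdifferentials, see [8].

The main result of [6], Theorem 3.1 there, says that representable $L$-monotone operators and their enlargements have closed graphs. Its key hypothesis, called $(A_3)$, is joint upper semicontinuity of the coupling $(x,l)\mapsto l(x)$. This hypothesis fails when $L$ is the dual of an infinite dimensional Banach space with the weak\* topology.

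Two complementary facts are known in that case. Borwein, Fitzpatrick and Girgensohn [1] found, in every infinite dimensional Banach space, a subdifferential whose graph is not norm $\times$ bounded weak\* closed. On the other hand, Voisei [17] proved that a maximal monotone operator has a norm $\times$ weak\* closed graph if its domain has nonempty interior, and showed how to pass to a closed affine hull. Borwein and Yao [3] gave another proof of the closedness theorem.

Our first aim is to determine how much of $(A_3)$ is needed when the coupling is separately continuous.

- Theorem 3.1 requires $(A_3)$ only along *dominated* nets. It applies to dominated enlargements, and it contains [6, Theorem 3.1].
- Theorem 3.2 treats convex families of concave functions with a vector topology, on a convex metrizable Baire set. It requires $(A_3)$ only along nets that are locally uniformly bounded above, and it replaces domination by a category condition.

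In both theorems the weakened hypothesis is also necessary, except at degenerate pairs, which belong to every subdifferential. For sequences no weakening is possible: on a connected set, the sequential hypothesis of [6] is necessary at every nondegenerate pair (Proposition 3.2).

Our second aim is to identify the closed convex domains on which outer semicontinuity is automatic in the classical case. Theorem 4.1 does so by a geometric property $(P)$, for every polar topology between the weak\* and the norm topology. Its positive part covers all enlargements of a maximal monotone operator whose domain is nonmeagre in a set with $(P)$. It contains the closedness theorem of [17, 3], and it also applies to the positive cones of $c_0$ and $\ell_p$, $1\le p<\infty$, which have no relative interior. Its negative part gives a nonclosed subdifferential on every closed convex set without $(P)$. From it we deduce that, in nonreflexive spaces, the conclusion of [1] holds even for the Mackey topology. The examples of [1] show that the category condition cannot simply be omitted.

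Section 2 fixes the notation. Section 3 contains the abstract results. Section 4 treats Banach spaces and gives examples.

## 2. Basic notation and definitions

Let $X$ be a Hausdorff topological vector space and let $Z\subset X$ be nonempty. Neighborhoods of points of $Z$, and category, are understood relative to $Z$. Let $L\subset\mathbb R^X$ be a nonempty set with a topology. We always assume:

$(A_1)$ For each $y\in X$, the map $l\mapsto l(y)$ is continuous on $L$.

$(A_2)$ Each $l\in L$ is continuous on $Z$.

Both conditions follow from the hypotheses of [6], see Remark 3.1 there. We do **not** assume the remaining hypothesis:

$(A_3)$ Whenever a net $(x_i,l_i)$ converges to $(x,l)$ in $Z\times L$,
$$\limsup_i l_i(x_i)\le l(x).\tag{2.1}$$

Put $H:=\{l-\gamma: l\in L,\ \gamma\in\mathbb R\}$ and $t^+:=\max\{t,0\}$. A function $f:Z\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$ is *$H$-convex* if it is the supremum on $Z$ of a nonempty subset of $H$. For $z\in\operatorname{dom}f$ and $\varepsilon\ge0$, let
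$$\partial_\varepsilon f(z):=\{v\in L: v(w)-v(z)\le f(w)-f(z)+\varepsilon\ \text{ for all }w\in Z\}.$$
This set is taken to be empty for $z\notin\operatorname{dom}f$, and $\partial f:=\partial_0f$.

We write $G(\cdot)$ for the graph and $D(\cdot)$ for the domain of a point-to-set map. Define
$$\Delta\big((z,v),(y,u)\big):=v(z)+u(y)-v(y)-u(z).$$
A map $T:Z\rightrightarrows L$ is *$L$-monotone* if $\Delta\ge0$ on $G(T)\times G(T)$. It is *$L$-maximal monotone* if its graph is maximal with this property.

A pair $p=(x,l)$ is *nondegenerate* if $\Delta(p,q)<0$ for some $q\in Z\times L$. At a degenerate pair, $x$ minimizes $u-l$ on $Z$ for every $u\in L$. Such a pair lies in the graph of every $L$-maximal monotone operator and of $\partial f$ for every $H$-convex $f$. If $X$ is a Banach space, $L=X^*$ and $Z$ is not a singleton, then all pairs are nondegenerate.

The following notions come from [6]. A function $h$ on $Z\times L$ *represents* an $L$-monotone map $T$ if it is a supremum of functions
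$$(z,v)\mapsto u(z)+v(y)-\gamma,\qquad (u,y,\gamma)\in L\times X\times\mathbb R,\tag{2.2}$$
and $h(z,v)\ge v(z)$ everywhere, with equality exactly on $G(T)$. The associated *enlargement* of $T$ is
$$E(\varepsilon,z):=\{v\in L:h(z,v)\le v(z)+\varepsilon\},\qquad\varepsilon\ge0.$$
For $H$-convex $f$, the map $\partial_{(\cdot)}f:(\varepsilon,z)\mapsto\partial_\varepsilon f(z)$ is the enlargement given by $h(z,v)=f(z)+\sup_Z(v-f)$. Every $L$-maximal monotone $T$ is represented by its Fitzpatrick function
$$\varphi_T(z,v):=\sup_{(y,u)\in G(T)}\{u(z)+v(y)-u(y)\}.$$
See [6, Examples 3.2–3.4].

We call $E$ *outer semicontinuous at $(x,l)$* if $(\varepsilon,x,l)\in\operatorname{cl}G(E)$ implies $l\in E(\varepsilon,x)$. The definition for $T$ is analogous. Since $T=E(0,\cdot)$, the property passes from $E$ to $T$.

The next lemma is the argument of [6, Theorem 3.1].

**Lemma 2.1.** *If a net $(\varepsilon_i,x_i,l_i)$ in $G(E)$ converges to $(\varepsilon,x,l)$ and satisfies (2.1), then $l\in E(\varepsilon,x)$.*

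*Proof.* The functions (2.2) are continuous, so $h$ is lower semicontinuous. Hence $h(x,l)\le\liminf_i\,(l_i(x_i)+\varepsilon_i)\le l(x)+\varepsilon$. □

## 3. Outer semicontinuity

Consider a net $(x_i,l_i)\to(x,l)$ in $Z\times L$. We call it *dominated* if there are a neighborhood $W$ of $x$ and a constant $k$ such that
$$\sup_W l_i\le k+l_i(x_i)^+\quad\text{for all }i.$$
We call it *locally bounded above* if $W$ and $k$ can be chosen with $\sup_Wl_i\le k$ for all $i$. We consider the following conditions at $(x,l)$.

$(A_3)_d$ Inequality (2.1) holds for every dominated net converging to $(x,l)$.

$(A_3)_b$ Inequality (2.1) holds for every net converging to $(x,l)$ that is locally bounded above.

Clearly $(A_3)\Rightarrow(A_3)_d\Rightarrow(A_3)_b$.

Our necessity statements for nets rest on the following construction. The device of adding one affine piece to a supremum, so as to exclude the limit pair, is taken from [1].

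**Lemma 3.1.** *Let $(x,l)$ be nondegenerate, and suppose that $(A_3)_d$ fails at $(x,l)$. Then there is an $H$-convex function $f$, bounded above near $x$, such that*
$$(0,x,l)\in\operatorname{cl}G(\partial_{(\cdot)}f)\quad\text{and}\quad l\notin\partial f(x).$$
*If, moreover, $Z$ is convex, the members of $L$ are concave on $Z$, and $(A_3)_b$ fails at $(x,l)$, then $f$ can be chosen finite on $Z$.*

*Proof.* Take a dominated net violating (2.1). Passing to a subnet, we may assume that it is universal and that $l_i(x_i)\ge l(x)+\delta$ for all $i$, where $\delta>0$. After increasing $k$, we have $\sup_Wl_i\le l_i(x_i)+k$.

For every neighborhood $U\subset W$ of $x$ we eventually have $x_i\in U$. By universality, the limit
$$\omega(U):=\lim_i\Big(\sup_Ul_i-l_i(x_i)\Big)\in[0,k]$$
exists. It does not increase when $U$ shrinks. Put $\omega_0:=\inf_U\omega(U)$ and $a_i:=l_i(x_i)+\omega_0$. Then $a_i\ge l(x)+\delta$ and
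$$\lim_i\Big(\sup_Ul_i-a_i\Big)=\omega(U)-\omega_0\ge0.\tag{3.1}$$

By nondegeneracy, there is $(y,u)\in Z\times L$ with $u(y)-u(x)<l(y)-l(x)$. Choose neighborhoods $W\supset U_1\supset U_2\supset\cdots$ of $x$ with $\omega(U_n)<\omega_0+1/n$. Then choose indices $i_1\le i_2\le\cdots$ such that, for $i\ge i_n$,
$$\sup_{U_n}l_i\le a_i+\frac1n,\qquad l_i(y)\le l(y)+\frac\delta2,\qquad l_i(x)\ge l(x)-1.\tag{3.2}$$
Define on $Z$
$$g:=\sup\Big\{l_i-a_i-\frac1n:\ n\ge1,\ i\ge i_n\Big\},\qquad f:=\max\{g,\ u-u(x)\}.$$

We have $g\le1/m$ on $U_m$. Indeed, terms with $n\le m$ are nonpositive there because $U_m\subset U_n$. Terms with $n>m$ are at most $1/m$ there because $i\ge i_m$. Since $u$ is continuous, it follows that
$$f(x)=0,\qquad\limsup_{z\to x}f(z)\le0.$$
Thus $f$ is $H$-convex and bounded above near $x$. Also $g(y)\le l(y)-l(x)-\delta/2$. Hence $f(y)-f(x)<l(y)-l(x)$, and $l\notin\partial f(x)$.

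Now fix $n$, a neighborhood $V$ of $l$, and a neighborhood $U\subset W$ of $x$ so small that $f\le1/n$ on $U$. By (3.1), there are $i\ge i_n$ and $z\in U$ with $l_i\in V$ and $l_i(z)>a_i-1/n$. For every $w\in Z$,
$$f(w)-f(z)\ge l_i(w)-a_i-\frac2n\ge l_i(w)-l_i(z)-\frac3n.$$
So $l_i\in\partial_{3/n}f(z)$. This proves that $(0,x,l)\in\operatorname{cl}G(\partial_{(\cdot)}f)$.

For the last assertion, start with a net that violates (2.1) and satisfies $\sup_Wl_i\le k$. Given $w\in Z$, choose $t\in(0,1)$ with $(1-t)x+tw\in W$. Concavity and (3.2) give
$$t\,l_i(w)\le k-(1-t)(l(x)-1)\quad\text{for }i\ge i_1.$$
Since $a_i\ge l(x)$, we get $f(w)<+\infty$. □

### 3.1. General elementary functions

We say that an enlargement $E$ is *dominated at $(x,l)$* if, for every $r>0$, there are a neighborhood $W\times V$ of $(x,l)$ and a constant $k$ such that
$$v(w)\le k+v(z)^+\quad\text{whenever }w,z\in W\text{ and }v\in V\cap E(r,z).$$

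**Theorem 3.1.** *Assume $(A_1)$ and $(A_2)$, and let $(x,l)\in Z\times L$. Consider the following statements.*

(a) *$(A_3)_d$ holds at $(x,l)$.*

(b) *Every enlargement that is dominated at $(x,l)$ is outer semicontinuous at $(x,l)$.*

(c) *For every $H$-convex $f$ that is bounded above near $x$, the map $\partial_{(\cdot)}f$ is outer semicontinuous at $(x,l)$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c). *If $(x,l)$ is nondegenerate, the three statements are equivalent.*

*Proof.* (a)$\Rightarrow$(b). Let a net $(\varepsilon_i,x_i,l_i)$ in $G(E)$ converge to $(\varepsilon,x,l)$. Taking $r=\varepsilon+1$, we see that a tail of $(x_i,l_i)$ is dominated. So (2.1) holds, and Lemma 2.1 applies.

(b)$\Rightarrow$(c). Since $f$ has a continuous minorant, $|f|\le M$ on some neighborhood $W$ of $x$. For $w,z\in W$ and $v\in\partial_rf(z)$ we get $v(w)\le v(z)+2M+r$. Hence $\partial_{(\cdot)}f$ is dominated at $(x,l)$.

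At a nondegenerate pair, (c)$\Rightarrow$(a) is Lemma 3.1. □

**Remark 3.1.** Under $(A_3)$, the coupling is bounded above near each pair. Every enlargement is then dominated everywhere, and (a) holds everywhere. Thus Theorem 3.1 with $Z=X$ contains the closed graph statement of [6, Theorem 3.1]. The sequential statement is contained in Proposition 3.2 below.

Without $(A_3)$, bounds of this kind can be obtained from Baire's theorem, as in the classical proof of local boundedness [12]. Call $y\in Z$ an *anchor* of $E$ if there are $u\in L$ and $k\ge0$ such that
$$v(y)+u(z)\le v(z)+k(1+\varepsilon)\quad\text{for all }(\varepsilon,z,v)\in G(E).\tag{3.3}$$
If a function (2.2) with $y\in Z$ minorizes $h$, then $y$ is an anchor. In particular, every point of $\operatorname{dom}f$ is an anchor of $\partial_{(\cdot)}f$. Likewise, for $L$-maximal monotone $T$, every point of $D(T)$ is an anchor of the enlargement given by $\varphi_T$.

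**Proposition 3.1.** *Let $Z$ be a metrizable Baire space, and suppose that the anchors of $E$ form a residual set. Then there is a dense open set $O\subset Z$ such that $E$ is dominated at every point of $O\times L$.*

*Proof.* Fix a metric $d$ on $Z$. Let $S_n$ be the set of $y\in Z$ such that $v(y)\le v(z)+n(1+\varepsilon)$ for all $(\varepsilon,z,v)\in G(E)$ with $d(z,y)<1/n$. By $(A_2)$, each $S_n$ is closed and each anchor lies in some $S_n$. Hence $O:=\bigcup_n\operatorname{int}S_n$ is dense. For $x\in\operatorname{int}S_n$, take $V=L$ and a neighborhood $W\subset S_n$ of $x$ with diameter less than $1/n$. □

### 3.2. Concave elementary functions

For concave elementary functions we can treat all points of $Z$, and $(A_3)_b$ is enough. We use the following assumption.

$(A_4)$ The set $Z$ is convex, metrizable and Baire. The set $L$ is convex, its members are concave on $Z$, and its topology is induced by a vector topology on its linear span.

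When $Z$ is a closed convex subset of a Banach space, $(A_4)$ holds for $L=X^*$ with the weak\* topology. It also holds, with the topology of pointwise convergence, for the quadratic and conical families of [6, Examples 3.5 and 4.2].

**Theorem 3.2.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$, and let $(x,l)\in Z\times L$. Consider the following statements.*

(a) *$(A_3)_b$ holds at $(x,l)$.*

(b) *Every enlargement whose anchors form a nonmeagre subset of $Z$ is outer semicontinuous at $(x,l)$.*

(c) *For every $H$-convex $f:Z\to\mathbb R$, the map $\partial_{(\cdot)}f$ is outer semicontinuous at $(x,l)$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c). *If $(x,l)$ is nondegenerate, the three statements are equivalent.*

*Proof.* In (c), every point of $Z$ is an anchor, so (b)$\Rightarrow$(c). At a nondegenerate pair, (c)$\Rightarrow$(a) is the last assertion of Lemma 3.1. It remains to prove (a)$\Rightarrow$(b).

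Fix a metric $d$ on $Z$. Let $C_n$ be the set of $y\in Z$ such that
$$v(y)\le v(z)+n(1+\varepsilon)\quad\text{for all }(\varepsilon,z,v)\in G(E)\text{ with }d(z,x)<1/n.$$
The sets $C_n$ are closed. They cover the anchors, because the function $u$ in (3.3) is bounded near $x$. So some $C_n$ has an interior point $y_0$. The map $(t,w)\mapsto(1-t)y_0+tw$ from $[0,1]\times Z$ to $Z$ is continuous at $(0,x)$. Hence there are $t\in(0,1)$ and a neighborhood $W$ of $x$ with
$$(1-t)y_0+tW\subset C_n.$$
We may assume that $l$ is bounded on $W$.

Let a net $(\varepsilon_i,x_i,l_i)$ in $G(E)$ converge to $(\varepsilon,x,l)$. For large $i$ and all $w\in W$, concavity gives
$$(1-t)l_i(y_0)+t\,l_i(w)\le l_i(x_i)+n(2+\varepsilon).$$
Since $l_i(y_0)$ converges, there is $M>0$ such that eventually
$$\sup_Wl_i\le M\big(1+l_i(x_i)^+\big).\tag{3.4}$$

Suppose that (2.1) fails. Pass to a subnet on which (3.4) holds and $l_i(x_i)\ge l(x)+\delta$, where $\delta>0$. Put
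$$\lambda_i:=\frac{\delta}{l_i(x_i)-l(x)}\in(0,1],\qquad v_i:=l+\lambda_i(l_i-l)\in L.$$
A vector topology has a base of balanced neighborhoods of zero, so $v_i\to l$. We have $\lambda_i\,l_i(x_i)^+\le|l(x)|+\delta$, and (3.4) yields
$$\sup_Wv_i\le\sup_W|l|+M\big(1+|l(x)|+\delta\big).$$
So the net $(x_i,v_i)$ is locally bounded above. However,
$$v_i(x_i)=l(x)+\delta+(1-\lambda_i)\big(l(x_i)-l(x)\big)\to l(x)+\delta,$$
which contradicts (a). Therefore (2.1) holds, and Lemma 2.1 completes the proof. □

### 3.3. Sequential outer semicontinuity

The sequential hypothesis of [6] turns out to be exact.

**Proposition 3.2.** *Assume $(A_1)$ and $(A_2)$. Consider the following statements for $p=(x,l)\in Z\times L$.*

(a) *Inequality (2.1) holds for every sequence converging to $p$.*

(b) *Every enlargement is sequentially outer semicontinuous at $p$.*

(c) *Every $L$-maximal monotone operator is sequentially outer semicontinuous at $p$.*

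*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c). *If $Z$ is connected and $p$ is nondegenerate, the three statements are equivalent.*

*Proof.* The first two implications follow, as in [6], from Lemma 2.1 and the representation by $\varphi_T$.

Suppose that $p_n=(x_n,l_n)\to p$ and $l_n(x_n)\ge l(x)+\delta$, where $\delta>0$. Separate continuity gives
$$\liminf_n\Delta(p_n,q)\ge\Delta(p,q)+\delta\quad\text{for each }q\in Z\times L.\tag{3.5}$$
Taking $q=p$ and discarding finitely many terms, we may assume that $\Delta(p,p_m)\ge0$ for all $m$. By (3.5), for each $m$ we then have $\Delta(p_n,p_m)>0$ for all large $n$.

For a suitable $u\in L$, the continuous function $y\mapsto\Delta(p,(y,u))$ takes a negative value. It vanishes at $x$. By connectedness, there is $q$ with $-\delta<\Delta(p,q)<0$. By (3.5), $\Delta(p_n,q)>0$ for large $n$.

We can therefore choose a subsequence inductively so that $\{q,p_{n_1},p_{n_2},\dots\}$ is $L$-monotone. By Zorn's lemma this set has an $L$-maximal monotone extension. The extension contains every $p_{n_j}$. It does not contain $p$, because $\Delta(p,q)<0$. □

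## 4. The classical case

In this section $X$ is a Banach space with closed unit ball $B$, and $Z\subset X$ is nonempty, closed and convex.

Let $\mathcal K$ be a family of bounded, closed, absolutely convex sets covering $X$. Assume that sums and scalar multiples of members are contained in members. We give $L=X^*$ the topology $\tau$ of uniform convergence on the members of $\mathcal K$. The finite dimensional, the compact and the weakly compact sets of this kind yield, respectively, the weak\*, the bounded weak\* and the Mackey topology. Assumptions $(A_1)$, $(A_2)$ and $(A_4)$ hold.

For $x\in Z$, put $Z_x:=(Z-x)\cap B$. We say that $Z$ has *property $(P)$ at $x$* if, for every $\varepsilon>0$, there are $\delta>0$ and $K\in\mathcal K$ such that
$$(Z-x)\cap\delta B\subset\operatorname{cl}(K+\varepsilon Z_x).$$
For the weak\* topology, this means that for every $\varepsilon>0$ there are $\delta>0$ and a finite dimensional subspace $F$ with
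$$(Z-x)\cap\delta B\subset F+\varepsilon Z_x.\tag{4.1}$$
Indeed, the $F$-component in (4.1) has norm at most $\delta+\varepsilon$.

Property $(P)$ resembles the compactly epi-Lipschitzian property. That property forces a closed convex set to have nonempty relative interior [2], whereas $(P)$ does not (Example 4.1).

**Lemma 4.1.** *For every $(x,l)\in Z\times X^*$, condition $(A_3)_b$ holds at $(x,l)$ if and only if $Z$ has property $(P)$ at $x$.*

*Proof.* Assume $(P)$. Let $(x_i,l_i)\to(x,l)$, with $l_i\le k$ on $Z\cap(x+\rho B)$, where $0<\rho\le1$. This set contains $x+\rho Z_x$, and $l_i(x)$ converges. Hence, for some $M>0$, we eventually have $l_i\le M$ on $Z_x$.

Given $\varepsilon>0$, take $\delta\le\varepsilon$ and $K$ from $(P)$. For large $i$ we can write
$$x_i-x=k_i+\varepsilon d_i+r_i,\qquad k_i\in K,\quad d_i\in Z_x,\quad\|r_i\|\le\frac{\varepsilon}{1+\|l_i\|}.$$
Then $\|k_i\|\le3\varepsilon$, and so
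$$l_i(x_i-x)\le\sup_K|l_i-l|+\varepsilon\,(3\|l\|+M+1).$$
Since $\varepsilon$ is arbitrary and $l_i(x)\to l(x)$, inequality (2.1) follows.

Conversely, suppose that $(P)$ fails for some $\varepsilon$. For each $\delta>0$ and each $K\in\mathcal K$ containing $x$, the separation theorem gives $z\in Z$ and $v\in X^*$ with
$$\|z-x\|\le\delta,\qquad v(z-x)>1\ge\sup_{K+\varepsilon Z_x}v.$$
In particular, $|v|\le1$ on $K$ and $v\le1/\varepsilon$ on $Z_x$. Direct the pairs $(\delta,K)$ by decreasing $\delta$ and increasing $K$. Then $(z,l+v)\to(x,l)$, and the functions $l+v$ are uniformly bounded above on $x+Z_x$. But $\liminf\,(l+v)(z)\ge l(x)+1$. So $(A_3)_b$ fails. □

For a maximal monotone $T:X\rightrightarrows X^*$, let $\Pi(T)$ be the projection of $\operatorname{dom}\varphi_T$ on $X$. It contains $D(T)$. Enlargements of $T$ are understood as in Section 2, with $h$ defined on $X\times X^*$. Thus $h$ is convex and norm $\times$ weak\* lower semicontinuous.

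We use three classical facts, in which $f$ is proper, lower semicontinuous and convex.

- Every convex function representing $T$ majorizes $\varphi_T$ [9].
- The operator $\partial f$ is maximal monotone [13].
- If $v\in\partial_\varepsilon f(z)$, there is $(z',v')\in G(\partial f)$ with $\|z-z'\|\le\sqrt\varepsilon$ and $\|v-v'\|\le\sqrt\varepsilon$ [4].

**Theorem 4.1.** *Let $Z$ be a closed convex subset of a Banach space $X$, and let $x\in Z$. For the topology norm $\times\,\tau$, the following statements are equivalent.*

(a) *$Z$ has property $(P)$ at $x$.*

(b) *If $T:X\rightrightarrows X^*$ is maximal monotone, $D(T)\subset Z$, and $\Pi(T)$ is nonmeagre in $Z$, then $T$ and all its enlargements are outer semicontinuous at every point of $\{x\}\times X^*$.*

(c) *If $f$ is proper, lower semicontinuous and convex with $\operatorname{dom}f=Z$, then $\partial f$ is outer semicontinuous at every point of $\{x\}\times X^*$.*

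*If $(P)$ holds at every point of $Z$, then all the maps in* (b) *and* (c) *have closed graphs.*

*Proof.* (a)$\Rightarrow$(b). We first recall why $\Pi(T)\subset Z$. Suppose that $z\notin Z$ and $\varphi_T(z,v)\le v(z)+r$, where $r\ge0$. Choose $s\in X^*$ with $s(z-w)\ge1$ for all $w\in Z$. Then $(v+rs-u)(z-w)\ge0$ for all $(w,u)\in G(T)$. By maximality $z\in D(T)$, a contradiction.

Let $E$ be the enlargement given by $h$. Since $h\ge\varphi_T$, the sets $E(\varepsilon,z)$ are empty for $z\notin Z$. So we may restrict $h$ to $Z\times X^*$.

Take $(y,u)\in\operatorname{dom}\varphi_T$ and $(\varepsilon,z,v)\in G(E)$. The function $\varphi_T$ is convex and majorizes the coupling. Evaluating it at the midpoint of $(y,u)$ and $(z,v)$ gives
$$\tfrac14(u+v)(y+z)\le\tfrac12\varphi_T(y,u)+\tfrac12\big(v(z)+\varepsilon\big).$$
Equivalently,
$$v(y)+u(z)\le v(z)+2\varepsilon+2\varphi_T(y,u)-u(y).$$
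Thus every point of $\Pi(T)$ is an anchor of $E$. Lemma 4.1 and Theorem 3.2 now give (b).

(b)$\Rightarrow$(c). The operator $\partial f$ is maximal monotone, with domain in $Z$. Since $\varphi_{\partial f}(z,v)\le f(z)+f^*(v)$ and $f^*$ is proper, $\Pi(\partial f)$ contains $Z$.

(c)$\Rightarrow$(a). Suppose that $(P)$ fails at $x$. Then $Z\ne\{x\}$, so $(x,0)$ is nondegenerate. Lemmas 4.1 and 3.1 give an $H$-convex $f:Z\to\mathbb R$ with $0\notin\partial f(x)$ and $(0,x,0)\in\operatorname{cl}G(\partial_{(\cdot)}f)$. Extend $f$ by $+\infty$ outside $Z$. The extension is lower semicontinuous and convex, and it has the same $\varepsilon$-subdifferentials. Since $\tau$ is coarser than the norm topology, the third fact above gives $(x,0)\in\operatorname{cl}G(\partial f)$. This contradicts (c).

The last assertion holds because $Z$ is closed and the maps have empty values outside $Z$. □

### 4.1. The weak\* topology

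Here $\tau$ is the weak\* topology. If $Z$ spans an infinite dimensional space, then $(A_3)$ fails at every pair. To see this, take any finite dimensional $F\ni x$. There are $z\in Z\setminus F$ arbitrarily close to $x$, and for each of them a functional vanishing on $F$ with value $1$ at $z$. So [6, Theorem 3.1] gives only sequential closedness on such sets.

**Remark 4.1.** Suppose that $Z$ has an interior point $w$ relative to its closed affine hull. Let $x\in Z$, and let $Y$ be the closed span of $Z-x$. For small $s>0$, the point $d_0:=s(w-x)$ is interior to $Z_x$ in $Y$. Hence $\varepsilon(Z_x-d_0)$ is a neighborhood of zero in $Y$, and (4.1) holds with $F=\mathbb Rd_0$.

Now let $T$ be maximal monotone, and let $D(T)$ have nonempty interior in its closed affine hull. Theorem 4.1 applies with $Z=\operatorname{cl}\operatorname{conv}D(T)$. This recovers the closedness theorem of [17, 3], together with closedness of every enlargement of $T$.

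**Example 4.1** (Sets with $(P)$ at every point). Let $X$ have a Schauder basis, with partial sum projections $P_N$. Let $Z$ be the cone of vectors with nonnegative coordinates. Fix $x\in Z$ and $\varepsilon>0$. Choose $N$, and then $\delta$, so that $\|z-P_Nz\|\le\varepsilon/2$ whenever $\|z-x\|\le\delta$. For such $z\in Z$,
$$z-x=(P_Nz-x)+\varepsilon d,\qquad d:=\varepsilon^{-1}(z-P_Nz)\in Z_x.$$
So (4.1) holds with $F=P_NX+\mathbb Rx$.

The same choices work for the simplex $Z=\{z\in\ell_1:z\ge0,\ \sum_nz_n=1\}$. Here $z-P_Nz=mz'$ with $z'\in Z$ and $0\le m\le\varepsilon/2$. Therefore
$$z-x=\big(P_Nz+(m-1)x\big)+\varepsilon d,\qquad d:=\frac m\varepsilon(z'-x)\in Z_x.$$

This simplex and the positive cones of $c_0$ and $\ell_p$, $1\le p<\infty$, have empty interior in their closed affine hulls. Nevertheless, every maximal monotone operator having one of them as its domain is norm $\times$ weak\* closed, and so are its enlargements.

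**Example 4.2** (Sets without $(P)$).

(i) *The positive cone of $L_p[0,1]$, $1\le p<\infty$, fails $(P)$ at every $x\ne0$.* Put $S:=\{x>0\}$ and $l:=-\mathbf 1_S/|S|$. Let $F$ be a finite dimensional subspace. Lyapunov's convexity theorem gives sets $A\subset S$ of arbitrarily small positive measure such that $v:=-\mathbf 1_A/|A|$ agrees with $l$ on $F$. With $z:=x-x\mathbf 1_A$, we obtain a net $(z,v)\to(x,l)$. Here $v\le0$ on $Z$ and $v(z)=0>l(x)$. So $(A_3)_b$ fails, and Lemma 4.1 applies.

(ii) *An infinite dimensional compact convex set fails $(P)$ at some point.* For each finite dimensional $F$, choose $v_F\in F^\perp$ and $z_F\in Z$ with $v_F(z_F)=\max_Z|v_F|=1$. A subnet of $(z_F,v_F)$ converges to some $(x,0)$, and $(A_3)_b$ fails there.

(iii) *If $Z=-Z$ and $Z$ has empty interior in its closed span, then $(P)$ fails at $0$.* Let $Y$ be the linear span of $Z$, with the complete norm $|\cdot|$ whose unit ball is $Z_0$. By the open mapping theorem, $Y$ is not closed in $X$. Hence the inclusion $Y\to X$ is not bounded below on any closed subspace of finite codimension.

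Given $\delta>0$, we can thus choose $y_n\in Y$ with $|y_n|=1$ and $\|y_n\|\le\delta$, lying in the kernels of $|\cdot|$-norming functionals of $y_1,\dots,y_{n-1}$. Then $|y_n-y_m|\ge1$ for $n\ne m$. If (4.1) held with $\varepsilon=1/4$, the $F$-components of the $y_n$ would form a bounded $1/2$-separated sequence in $(F\cap Y,|\cdot|)$. This is impossible in finite dimension.

In each case, Theorem 4.1 gives a lower semicontinuous convex function with domain exactly $Z$ whose subdifferential is not norm $\times$ weak\* closed.

**Example 4.3** (A nonlinear family). Let $X=\ell_2$, and let $Z$ be either $X$ or its positive cone. Take
$$L:=\{\langle b,\cdot\rangle-a\|\cdot\|^2:\ a\ge0,\ b\in X\},$$
with the topology of pointwise convergence. Convergence in $L$ means that $a_i\to a$ and $b_i\to b$ weakly. So $(A_4)$ holds and $(A_3)$ fails.

The quadratic parts converge uniformly on bounded sets. Hence $(A_3)_b$ follows from Lemma 4.1 applied to the linear parts. By Theorem 3.2, $\partial_{(\cdot)}f$ has a closed graph for every $H$-convex $f$ whose domain is nonmeagre in $Z$. Such a function need not be convex.

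### 4.2. The Mackey topology

The Mackey topology on $X^*$ is finer than the bounded weak\* topology. The next result therefore strengthens that of [1] in nonreflexive spaces.

**Corollary 4.1.** *A Banach space $X$ is reflexive if and only if $G(\partial f)$ is norm $\times$ Mackey closed for every proper lower semicontinuous convex function $f$ on $X$.*

*Proof.* If $X$ is reflexive, the Mackey topology is the norm topology, and $(A_3)$ holds.

Suppose that $X$ is not reflexive. By [11, 16], there are a bounded basic sequence $(e_n)$ and $e^*\in X^*$ with $e^*(e_n)=1$ for all $n$. By Rosenthal's theorem [14], we may pass to a subsequence that is either equivalent to the unit vector basis of $\ell_1$ or weakly Cauchy. Let $Y$ be its closed span, and let $e_n^*\in Y^*$ be the coefficient functionals.

We construct a closed absolutely convex set $Z\subset Y$ with the following property. For each $\delta>0$ and each weakly compact absolutely convex $K\subset X$, there are $z\in Z\cap\delta B$ and $v\in Y^*$ such that
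$$|v|\le1\text{ on }Z,\qquad|v|\le\tfrac18\text{ on }K\cap Y,\qquad v(z)\ge\tfrac12.\tag{4.2}$$
Such a $z$ is not in the closed set $K+\frac14Z_0$. Otherwise its $K$-component would lie in $Y$, giving $v(z)\le3/8$. So $(P)$ fails at $0$, and Theorem 4.1 provides a nonclosed subdifferential.

*The $\ell_1$ case.* Split $\mathbb N$ into infinite sets $N_1,N_2,\dots$. Let $Z$ be the closed absolutely convex hull of $\{e_n/m:m\ge1,\ n\in N_m\}$. By Schur's theorem, $K\cap Y$ is norm compact, so $e_n^*\to0$ uniformly on it. Choose $m$ large, and then $n\in N_m$ large. Then $z=e_n/m$ and $v=me_n^*$ satisfy (4.2).

*The weakly Cauchy case.* Let $Z$ be the closed absolutely convex hull of $\{e_n:n\ge1\}$. The functionals $t_n:=e^*-\sum_{k\le n}e_k^*$ tend to zero pointwise on $Y$. Convex subsets of $Y^*$ have the same weak\* and Mackey closures. So we can choose $n_1<n_2<\cdots$ and
$$s_j\in\operatorname{conv}\{t_n:n_j\le n<n_{j+1}\}\quad\text{with}\quad|s_j|\le2^{-j-3}\text{ on }K\cap Y.$$
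The number $s_j(e_k)$ lies in $[0,1]$. It equals $0$ for $k\le n_j$ and $1$ for $k\ge n_{j+1}$. In particular, it is nonincreasing in $j$.

The differences $e_{n_{2j}}-e_{n_{2j-1}}$ tend weakly to zero. By Mazur's theorem, there are convex weights $\lambda_1,\dots,\lambda_J$ such that
$$z:=\frac12\sum_{j=1}^J\lambda_j\,(e_{n_{2j}}-e_{n_{2j-1}})\in Z\cap\delta B.$$
Put $v:=\sum_{j=1}^{2J}(-1)^{j+1}s_j$. Then $0\le v(e_k)\le1$ for all $k$, and $|v|\le1/8$ on $K\cap Y$. For $m\le2J$, the value $v(e_{n_m})$ is $1$ if $m$ is even and $0$ if $m$ is odd. Thus $v(z)=1/2$, which proves (4.2). □
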